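# Optimal Sample Complexity of Topology Estimation in Multi-Phase Power Distribution Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deka, Chertkov and Backhaus showed how to recover a radial, unbalanced multi-phase grid from the exact distribution of its voltages, without knowing the line impedances or the load statistics. This paper determines how many voltage samples the task requires. In their linearized model, with sub-Gaussian injections and with each line and load of bounded size and conditioning, the minimax number of samples for $N$ buses and maximum degree $\Delta\ge3$ is
$$\Theta\big(\log N+\min\{\Delta,\,N^{1/3}\}\big).$$
The upper bound is attained by an algorithm that processes $T$ samples in $O(N^2T+N^3)$ operations. It applies to trees of every depth, allows coupled phases and correlated injections within a bus, and needs no genericity assumption. The lower bound holds for every estimator. On grids of degree three, the number of samples is logarithmic, whereas the minimum spanning tree method can need linearly many.

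**Index Terms:** Distribution networks, Unbalanced three-phase, Topology estimation, Sample complexity, Minimax lower bounds

## I. Introduction

A distribution feeder is normally operated as a tree rooted at a substation. Switching changes this tree, and the operator's records do not always keep up. Voltage meters offer a way to recover it, because load fluctuations leave a pattern in the voltages that depends on which lines are energized. The samples must all be taken while the configuration stays fixed, so it matters how many are needed. We settle this question, up to constant factors, for the linearized multi-phase model.

### A. Prior Work

The closest work is that of Deka, Chertkov and Backhaus [1]. For independent injections and trees of depth greater than three, they recover the grid with $O(N^4)$ conditional independence tests, each on four buses. Their guarantee assumes exact tests, and its proof takes conditional independence to imply separation in the graphical model. The single-phase predecessor [2] lists sample complexity as a direction for future research.

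For single-phase grids, signs in the inverse voltage covariance identify radial [3] and triangle-free [4] topologies. Variances of voltage differences lead to greedy algorithms [5]. Bariya, Deka and von Meier [6] extend the greedy approach to three phases, assuming that injections are uncorrelated across phases as well as across buses. With known phase labels, their method computes a minimum spanning tree. These guarantees are stated for population moments. A survey is given in [7].

Finite-sample results are available in neighboring settings. Park et al. [8] need $O(N\log N)$ samples on trees of constant depth, using both voltages and injections at end users. Rayas et al. [9] need $O(\Delta^2\log N)$ samples of node potentials, given the injection covariance and an incoherence condition. A Gaussian graphical model of degree $D$, with partial correlations bounded below on its edges, can be learned from $O(D\log N)$ samples in time $N^{O(D)}$ [10]. For voltages, $D$ can be of order $\Delta^2$. We know of no earlier matching upper and lower bounds for the problem of [1], even with one phase.

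### B. Contribution

Theorem 1 gives an algorithm that recovers every line from $O(\log N+\min\{\Delta,N^{1/3}\})$ samples. Theorem 2 shows that no estimator does better. Thus the degree enters additively, and its effect saturates at the cube root of the grid size. The bounds do not depend on the depth of the tree or on the condition number of the voltage covariance, which grows with $N$.

The analysis also locates the difficulty. If the set of leaves is known, $O(\log N)$ samples suffice for every degree. The remaining samples are spent on small groups of buses with nearly equal voltages, to decide which member connects the group to the rest of the grid.

Relative to [1], we remove the depth assumption, do not infer separation from independence, and reduce the computation. We add the physical requirement that lines be resistive and inductive, together with the bounds on individual lines and loads stated in Section II.

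Some ingredients have precedents. Choosing a parent as the nearest non-descendant follows [5], although we use a log-determinant in place of a variance to handle coupled phases. Our trace tests are relatives of the sign rules in [3], [4]. Exchanging a leaf with its parent is a known obstruction for noisy tree models [11]. The lower bounds use the methods of Le Cam and Fano [12].

Section II gives the model, and Section III derives properties of voltage covariances. Section IV presents the algorithm, Section V the lower bound, and Section VI the conclusions. Proofs are in the supplementary material.

## II. Distribution Grid: Structure & Power Flows

### A. Structure

**Radial Structure:** The grid is a tree on buses $0,1,\dots,N$, with $N\ge2$ and maximum degree at most $\Delta$. It is rooted at the substation $0$. Bus $j\ne0$ has parent $\mathrm{pa}(j)$, and *line $j$* joins the two. The set $\mathcal D_j$ consists of $j$ and its descendants, and $n_j=|\mathcal D_j|$. A leaf is a bus with $n_j=1$. The lowest common ancestor of $j$ and $k$ is $j\wedge k$.

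### B. Power Flow Model

**Linear Coupled Power Flow:** Each bus has $m$ phases, and $d=2m$. We use the model LC-PF3 of [1], or its $m$-phase version. After conjugating its phase-rotated variables and separating real and imaginary parts, voltages $V_j\in\mathbb R^d$ and injections $s_j\in\mathbb R^d$ satisfy $V_0=0$ and
$$V_j-V_{\mathrm{pa}(j)}=Z_jF_j,\qquad F_j=\sum_{u\in\mathcal D_j}s_u,\qquad Z_j=\begin{bmatrix}\mathsf r_j&-\mathsf x_j\\ \mathsf x_j&\mathsf r_j\end{bmatrix}.\tag{1}$$
Here $\mathsf r_j,\mathsf x_j$ are the real symmetric $m\times m$ resistance and reactance matrices. We call $Z_j$ a *line matrix*. Fix $\kappa\ge2$.

**Assumption 1:** Injections at different buses are independent. Their covariances satisfy $\Omega_j\succeq\kappa^{-1}I$, and $\mathbb E\exp(y^{\top}(s_j-\mathbb Es_j))\le\exp(\kappa|y|^2/2)$ for all $y$. In particular, $\Omega_j\preceq\kappa I$.

**Assumption 2:** Every line satisfies $\kappa^{-1}I\preceq\mathsf r_j\preceq\kappa I$ and $0\preceq\mathsf x_j\preceq\kappa I$.

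The observer knows $m$ and $\kappa$, and receives $T$ independent samples of $(V_1,\dots,V_N)$. Taking differences of disjoint pairs of samples and dividing by $\sqrt2$ removes the means and preserves Assumption 1. We therefore treat all variables as centered.

**Notations:** Positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $m$ and $\kappa$. The operator norm is $\|\cdot\|$. For a random vector, $\|X\|_2^2=\mathbb E|X|^2$. A hat denotes an empirical quantity. Partial covariance is
$$\mathrm{Cov}(X,Y\mid D)=\mathrm{Cov}(X,Y)-\mathrm{Cov}(X,D)\,\mathrm{Cov}(D)^{-1}\mathrm{Cov}(D,Y).$$

## III. Voltage Covariances from Power Flows

Line matrices need not commute with each other or with the $\Omega_u$. The following positivity properties nevertheless hold.

**Lemma 1.** *Let $A$ and $B$ be sums of $a\ge1$ and $b\ge1$ line matrices.*

1. *The singular values of $A$ lie in $[a/\kappa,\,2\kappa a]$.*
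2. *Every eigenvalue of $AB^{-1}$ has real part at least $a/(2\kappa^4b)$.*
3. *If $E_u$ is a nonempty sum of line matrices for each $u$ in a set $U$, then $\|\sum_{u\in U}E_u\Omega_u\|\ge|U|/\kappa^2$.*

For $j\neq k$, let $\ell_u$ count the lines $e$ on the path from $j$ to $k$ with $u\in\mathcal D_e$. These lines all lie on one side of $j\wedge k$. Hence
$$V_j-V_k=\sum_uE_us_u,\tag{2}$$
where $E_u$ is a sum of $\ell_u$ line matrices, with sign $+$ on the side of $j$ and $-$ on the side of $k$.

Let $A_{jk}$ be the sum of the line matrices between $j$ and $j\wedge k$. It is zero exactly when $k\in\mathcal D_j$. If $i$ is $j$ or a child of $j$, and $k\notin\mathcal D_i$, then
$$E_u=A_{jk}\quad\text{for all }u\in\mathcal D_i.\tag{3}$$

Put $\rho_{jk}=\sum_u\ell_u^2$. Three facts follow from this definition.

- **(R1)** $\rho_{jk}\ge n_e$ for each line $e$ on the path, with equality if it is the only line.
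- **(R2)** If $A_{jk}$ has $\ell$ terms, then $\rho_{jk}\ge\ell^2n_j$.
- **(R3)** If $j,k\in\mathcal D_i\cup\{\mathrm{pa}(i)\}$, then $\rho_{jk}\le n_i^3$.

We use two observable measures of distance:
$$\phi_{jk}=\|V_j-V_k\|_2^2,\qquad h_{jk}=\log\det\mathrm{Cov}(V_j-V_k).$$

**Lemma 2.** *For $j\ne k$, we have $c\rho_{jk}I\preceq\mathrm{Cov}(V_j-V_k)\preceq C\rho_{jk}I$. If $j\neq0$ and $k\notin\mathcal D_j\cup\{\mathrm{pa}(j)\}$, then*
$$h_{jk}\ge h_{j,\mathrm{pa}(j)}+c\min\{1,n_k/n_j\}.\tag{4}$$

Fix an integer $K\ge2$ such that $2\rho_{jk}/K\le\phi_{jk}\le K\rho_{jk}/2$ always holds, and put $L=K^2+1$.

## IV. Topology Learning using Voltage Covariances

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\delta\le1/4$. Algorithm 1 returns the exact tree with probability at least $1-\delta$ whenever*
$$T\ge C\Big(\log\frac N\delta+\min\Big\{\Delta,\ \Big(N\log\frac1\delta\Big)^{1/3}\Big\}\Big).\tag{5}$$
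*It uses $O(N^2T+N^3)$ arithmetic operations and does not need to know $\Delta$. If the set of leaves is given, $T\ge C\log(N/\delta)$ suffices for every $\Delta$.*

The centered samples are split into two batches of size $T_0=\lfloor T/4\rfloor$. A batch is *accurate* for a family of random vectors if all members $X,Y$ satisfy
$$\|\widehat{\mathrm{Cov}}(X,Y)-\mathrm{Cov}(X,Y)\|\le\epsilon\|X\|_2\|Y\|_2.\tag{6}$$
For small $\epsilon$, accuracy for all voltage differences and Lemma 2 give
$$\rho_{jk}/K\le\hat\phi_{jk}\le K\rho_{jk},\qquad|\hat h_{jk}-h_{jk}|\le C\epsilon.\tag{7}$$

We use constants $\gamma,R,\tau,\epsilon,c_0$, chosen in that order, with $R$ sufficiently large and the others sufficiently small. All depend only on $m$ and $\kappa$. Lemmas 3–6 assume that the first batch is accurate for all voltage differences.

**Pockets:** Using the first batch, let $B(j)=\{k:\hat\phi_{jk}\le R\}$, which includes $j$. Call $B(j)$ a *pocket* if $|B(j)|\le L$ and $\hat\phi_{jk}\le K^7$ for all $k\in B(j)$.

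**Lemma 3.** *Distinct pockets are disjoint. A pocket $Q$ consists of one bus $t$, its top, and the sets $\mathcal D_a$ for zero or more children $a$ of $t$. Moreover,*
$$\rho_{ab}\le4K^8\quad(a,b\in Q),\qquad\rho_{ak}\ge R/(4K)\quad(a\in Q,\ k\notin Q).\tag{8}$$
*If $t\ne0$, then $t$ has a child outside $Q$.*

**Leaf Test:** This test also uses the first batch. For $j\ne0$, let $p\neq j$ minimize $\hat h_{jp}$. Put
$$D=V_j-V_p,\qquad\Gamma_k=\mathrm{Cov}(V_j-V_k,D),\qquad B'=B(j)\setminus\{j,p\}.$$
Bus $j$ *passes* if the following three conditions hold.

- **(T1)** $\hat\phi_{jp}\le K$.
- **(T2)** For all $k,i\in B(j)\setminus\{j\}$, $\sigma_{\min}(\hat\Gamma_i)\ge\tau$ and $\mathrm{tr}(\hat\Gamma_k\hat\Gamma_i^{-1})\ge\tau$.
- **(T3)** At least one of the following holds:
  - (a) $\|\widehat{\mathrm{Cov}}(V_k-V_p,D)\|<\tau$ for all $k\in B'$.
  - (b) Some $g\notin\{j,p\}$ with $\hat\phi_{pg}\le K^2R$ satisfies $\|\widehat{\mathrm{Cov}}(V_k-V_p,V_g-V_p\mid D)\|\ge\tau$ for all $k\in B'$.

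**Lemma 4.**

1. *A bus $j\neq0$ outside all pockets is a leaf if and only if it passes.*
2. *Let $Q$ be a pocket with top $t$. A bus $j\in Q\setminus\{t\}$ is a leaf if and only if it passes and, in case $p=t$, the inequality in (T3a) holds for all $k\in Q\setminus\{j,p\}$.*

**Assembly:** The *cells* are the pockets and the remaining single buses. Contracting each cell gives the *contracted tree*. In the analysis, a cell $Q_j$ is named after its top $j$. The algorithm does not yet know this bus and uses the lowest-numbered member $j'$ instead.

Assembly uses the second batch and the list of leaves outside pockets. Initially all cells are *active*. Each has a set $\mathcal C_j=\emptyset$ of attached cells and a weight $w_j=|Q_j|$. When $\mathcal C_j\neq\emptyset$, define the *probes*
$$G_j^q=\sum_{i\in\mathcal C_j}(V_{i'}-V_q),\qquad q\in Q_j,$$
and let $G_j$ be the one with least empirical mean squared norm.

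An active cell $j\ne0$ is *ready* if it is a listed leaf, or if $\mathcal C_j\ne\emptyset$ and both of the following hold.

- **(A1)** Some active $k\ne j$ has $\hat\phi_{j'k'}\le Kw_j$.
- **(A2)** Every active $k\ne j$ with $\hat\phi_{j'k'}\le K^3w_j$ has $\|\widehat{\mathrm{Cov}}(V_{j'}-V_{k'},G_j)\|\ge\gamma w_j$.

At each step, take the ready cell $j$ of least weight, breaking ties by $j'$. Attach it to the active $k\ne j$ that minimizes $\hat h_{j'k'}$: add $j$ to $\mathcal C_k$, add $w_j$ to $w_k$, and deactivate $j$. Stop when only the root cell is active.

The *ideal run* always attaches the lightest leaf of the remaining contracted tree to its true parent, with the same tie rule. It depends only on the tree and the cells.

**Lemma 5.** *If the second batch is accurate for the voltage differences together with all probes of the ideal run, assembly follows that run. It returns the contracted tree and its subtree sizes $n_j$. The same holds if all cells are taken to be single buses and the full list of leaves is supplied.*

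**Finding the Top:** A pocket containing $0$ has top $0$. For any other pocket $Q$, let $p$ be its parent cell and $\mathcal C$ its set of $r\ge1$ child cells. There are two rules, both using the second batch.

- *Regression rule.* Let $S=Q\cup\{i':i\in\mathcal C\}$. Minimize the empirical mean of $|\sum_{k\in S}W_kV_k-V_{p'}|^2$ over $d\times d$ matrices with $\sum_kW_k=I$. Return the $q\in Q$ with largest $\mathrm{tr}\,\hat W_q$.
- *Averaging rule.* Let $\Lambda=\sum_{i\in\mathcal C}1/n_i$ and $\bar V=\Lambda^{-1}\sum_{i\in\mathcal C}V_{i'}/n_i$. Return the $q\in Q$ with least empirical mean of $|V_q-\bar V|^2$.

**Lemma 6.** *Condition on the first batch, and apply the rules with the true contracted tree.*

1. *If $x>0$ and $T_0\ge C\epsilon^{-2}(r+x)$, the regression rule fails with probability at most $2e^{-x}$.*
2. *The probability that the averaging rule fails while the second batch satisfies (7) is at most $Le^{-cT_0\Lambda}$.*

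The cube root arises where these two guarantees meet. Regression costs about $r$ samples. Since $\Lambda\ge r^2/N$, averaging costs at most about $N/r^2$.

> **Algorithm 1: Topology Learning from Finite Samples**
>
> **Input:** $T$ voltage samples, $m$, $\kappa$. **Output:** the operational tree.
>
> 1. Find the pockets and apply the leaf test to every bus $j\ne0$.
> 2. List the buses outside pockets that pass.
> 3. Run assembly to obtain the contracted tree.
> 4. Find the top of each pocket, by regression if $r\le c_0T_0$ and by averaging otherwise.
> 5. Add the leaves inside pockets to the list, using Lemma 4(2).
> 6. Run assembly with single-bus cells and the full list. Return the resulting tree.

**Execution:** The algorithm reports failure if a step is undefined. Only Step 4 needs more than $O(\log(N/\delta))$ samples.

If the exact covariance is supplied, use regression for every pocket. The proof then needs only Assumption 2 and uncorrelated injections with $\kappa^{-1}I\preceq\Omega_j\preceq\kappa I$. Any two grids with $\mathsf r_j\succ0$, $\mathsf x_j\succeq0$ and $\Omega_j\succ0$ meet these bounds for a common $\kappa$. The voltage covariance therefore determines every such tree, whatever its depth and with no exceptional parameter values.

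## V. Limits on Topology Learning

**Theorem 2.** *Let $\Delta\ge3$. Suppose an estimator recovers the tree with probability at least $3/4$ on every grid with $N$ non-substation buses and degree at most $\Delta$ that satisfies Assumptions 1 and 2. Then*
$$T\ge c\big(\log N+\min\{\Delta,N^{1/3}\}\big).$$
*This remains true if the injections are known to be Gaussian.*

Theorem 1 with $\delta=1/4$ matches this bound.

For comparison, consider the minimum spanning tree with weights $\hat\phi_{jk}$, as in [6]. Take a tree of degree three with $Z_j=I$ and standard Gaussian injections. Let it have a leaf $l$ whose parent $t$ satisfies $n_t\ge N/2$, and put $p=\mathrm{pa}(t)$. Stack $T$ samples of $s_l$ and of $F_t-s_l$ into independent vectors $u$ and $f$. Then
$$T(\hat\phi_{pl}-\hat\phi_{pt})=3|u|^2+2u^\top f,\qquad f\sim\mathcal N(0,(n_t-1)I).$$
If $T=o(N)$, this is negative with probability tending to $1/2$, and in that event the true tree is not a minimum spanning tree. That method therefore needs $\Omega(N)$ samples on a grid where Algorithm 1 needs $O(\log N)$.

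## VI. Conclusion

The minimax number of voltage samples for learning a radial multi-phase grid is $\Theta(\log N+\min\{\Delta,N^{1/3}\})$, and it is attained in polynomial time. The result concerns noiseless measurements in the linear model, with the same phases at every bus. The constants produced by the proof are large, and the algorithm has not been tested numerically. The best dependence on $\kappa$, the effect of meter noise, and the corresponding rate for meshed grids are not addressed here.

## VII. Supplementary Material

In Sections A–E, constants $c,C$ do not depend on the choices of $R,\tau,\epsilon$. Put $\eta=R^{-1/2}$.

We use the following covariance bound. If $X\in\mathbb R^n$ is a fixed linear function of the injections, $0<\epsilon<1$, and $T_0\ge C\epsilon^{-2}(n+x)$, then with probability at least $1-2e^{-x}$,
$$(1-\epsilon)\mathrm{Cov}(X)\preceq\widehat{\mathrm{Cov}}(X)\preceq(1+\epsilon)\mathrm{Cov}(X).\tag{9}$$
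This is [13, Theorem 4.6.1] after whitening $X$ on its range. It applies because every linear form in the injections is sub-Gaussian, with variance proxy at most $\kappa^2$ times its variance. Applying (9) with $\epsilon/2$ to $(X/\|X\|_2,Y/\|Y\|_2)$ gives (6).

### A. Proofs of Lemmas 1 and 2

**Lemma 1.** The symmetric part of $A$ is at least $(a/\kappa)I$, and $\|A\|\le2\kappa a$. This gives part 1. It also gives $\mathrm{tr}(E_u\Omega_u)\ge d/\kappa^2$. Summing over $u$ and using $\|M\|\ge\mathrm{tr}(M)/d$ gives part 3.

Let $A_{\mathbb C},B_{\mathbb C}$ be the corresponding sums of the complex matrices $\mathsf r_j+\mathrm i\,\mathsf x_j$. The eigenvalues of $AB^{-1}$ are those of $A_{\mathbb C}B_{\mathbb C}^{-1}$ and their conjugates. Suppose $A_{\mathbb C}y=\lambda B_{\mathbb C}y$ with $|y|=1$. Write $y^*A_{\mathbb C}y=\alpha+\mathrm i\alpha'$ and $y^*B_{\mathbb C}y=\beta+\mathrm i\beta'$. Then $\alpha\ge a/\kappa$, $\beta\ge b/\kappa$, $\alpha',\beta'\ge0$ and $\beta,\beta'\le\kappa b$. Hence
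$$\mathrm{Re}\,\lambda=\frac{\alpha\beta+\alpha'\beta'}{\beta^2+\beta'^2}\ge\frac a{2\kappa^4b}.\qquad\blacksquare$$

**Lemma 2.** By (2), the covariance is $\sum_uE_u\Omega_uE_u^\top$, so the first claim follows from Lemma 1(1).

Let $p=\mathrm{pa}(j)$. By (3), $V_j-V_k=(Z_j+A_{pk})F_j+\xi$, where $\xi$ involves only injections outside $\mathcal D_j$. If $k\notin\mathcal D_p$, dropping $\mathrm{Cov}(\xi)$ and applying Lemma 1(2) gives
$$h_{jk}-h_{jp}\ge2\log|\det(I+A_{pk}Z_j^{-1})|\ge c.$$
If $k\in\mathcal D_p$, then $A_{pk}=0$ and $\xi=V_p-V_k$. By (R1) and the first claim, $\mathrm{Cov}(\xi)\succeq c(n_k/n_j)\mathrm{Cov}(Z_jF_j)$. Thus $h_{jk}-h_{jp}\ge d\log(1+cn_k/n_j)$. ∎

### B. Proof of Lemma 3

Take $R>16K^9$. The function $\sqrt{\hat\phi}$ obeys the triangle inequality. Therefore $\hat\phi\le4K^7$ within a pocket, and $\hat\phi\ge R/4$ between a member and a non-member. With (7), this gives (8). Since $4K^8<R/(4K)$, pockets that intersect are equal.

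By (R1), a line $e$ on a path between members of $Q$ has $n_e\le4K^8$, and so does every line below $e$. By (8), no such line has exactly one endpoint in $Q$. Hence $Q$ is connected and contains $\mathcal D_e$ for each of its lines. This is the stated structure.

If $t\ne0$, then $n_t=\rho_{t,\mathrm{pa}(t)}\ge R/(4K)>L$, so $t$ has a child outside $Q$. ∎

### C. Proof of Lemma 4

When (T1) holds, the differences used in (T2) and (T3) have second moments bounded in terms of $R$, and $\mathrm{Cov}(D)\succeq cI$. Choose $\epsilon$ small in terms of $R$ and $\tau$. Then each covariance and partial covariance in these tests has error below $\tau/2$. The same holds for the trace in (T2) whenever $\sigma_{\min}(\Gamma_i)\ge\tau/2$.

*Every leaf passes.* Let $j$ be a leaf. By (4) and (7), $p=\mathrm{pa}(j)$ and (T1) holds. Now $D=Z_js_j$, so
$$\Gamma_k=A_{jk}\Omega_jZ_j^\top.$$
For $k\in B(j)\setminus\{j\}$, (R2) shows that $A_{jk}$ has between $1$ and $\sqrt{KR}$ terms. Lemma 1 gives $\sigma_{\min}(\Gamma_i)\ge c$ and
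$$\mathrm{tr}(\Gamma_k\Gamma_i^{-1})=\mathrm{tr}(A_{jk}A_{ji}^{-1})\ge c/\sqrt R.$$
Thus (T2) holds for small $\tau$.

For $k\in\mathcal D_p\setminus\{j,p\}$, the difference $V_k-V_p$ does not involve $s_j$, so
$$\mathrm{Cov}(V_k-V_p,D)=0.\tag{10}$$
If $B'\subseteq\mathcal D_p$, this gives (T3a).

Otherwise $p\neq0$, and $n_p\le KR$ by (R1). The bus $g=\mathrm{pa}(p)$ then has $\hat\phi_{pg}\le K^2R$. For $k\in B'$, expand $V_k-V_p=\sum_uE_us_u$ as in (2). Then
$$\mathrm{Cov}(V_k-V_p,V_g-V_p\mid D)=-\Big(\sum_{u\in\mathcal D_p\setminus\{j\}}E_u\Omega_u\Big)Z_p^\top.$$
If $k\in\mathcal D_p$, all nonzero $E_u$ in this sum have sign $+$, and $E_k\ne0$. If $k\notin\mathcal D_p$, they all have sign $-$, and $E_p\ne0$. By Lemma 1, the norm is at least $c$ in both cases. Thus (T3b) holds.

*Non-leaves that pass.* Suppose a non-leaf $j$ passes. By (T1), $\rho_{jp}\le K^2$. There are two cases.

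- **Case 1:** $p\in\mathcal D_i$ for a child $i$ of $j$. Then $n_i\le K^2$. Put $U=\mathcal D_i\cup\{j\}$.
- **Case 2:** $p\notin\mathcal D_j$. Then $n_j\le K^2$, so (4) and (7) force $p=\mathrm{pa}(j)$. Put $U=\mathcal D_j\cup\{p\}$, and let $i$ be any child of $j$.

In both cases $|U|\le L$, and (R3) gives $\hat\phi_{jk}\le K^7$ on $U$. In particular, $U\subseteq B(j)$.

In Case 2, every $s_u$ with $u\in\mathcal D_j$ enters $V_i-V_p$ with a nonempty sum of line matrices as its coefficient. Since $D=Z_jF_j$, Lemma 1 gives
$$\|\mathrm{Cov}(V_i-V_p,D)\|\ge c.\tag{11}$$
So the inequality in (T3a) fails at $i$.

We claim that $B(j)=U$. Suppose instead that $k\in B(j)\setminus U$.

In Case 1, $D$ involves only injections in $\mathcal D_i$. With $M=\mathrm{Cov}(F_i,D)$, equations (1) and (3) give $\Gamma_i=-Z_iM$ and $\Gamma_k=A_{jk}M$. The first part of (T2) gives $\sigma_{\min}(\Gamma_i)\ge\tau/2$. Lemma 1(2) then gives
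$$\mathrm{tr}(\Gamma_k\Gamma_i^{-1})=-\mathrm{tr}(A_{jk}Z_i^{-1})\le0,$$
which contradicts the second part of (T2).

In Case 2, take any $a\in\mathcal D_j$ and $b\notin\mathcal D_j$. Both $V_a-V_p$ and $D$ involve only injections in $\mathcal D_j$. The difference $V_b-V_p$ is a linear function of $D$ plus terms from outside $\mathcal D_j$. Therefore
$$\mathrm{Cov}(V_a-V_p,V_b-V_p\mid D)=0.$$
So (T3b) fails at $k$ if $g\in\mathcal D_j$, and at $i$ if $g\notin\mathcal D_j$. As (T3a) also fails, this is a contradiction.

Hence $B(j)=U$ is a pocket containing $j$, which proves part 1. Its top is $j$ in Case 1 and $p$ in Case 2. In part 2, the condition $j\ne t$ excludes Case 1, and the extra check excludes Case 2 by (11). A true leaf satisfies the extra check by (10), since $Q\subseteq\mathcal D_t$. ∎

### D. Proof of Lemma 5

*Representatives.* For a cell $j$, put $e_j=V_{j'}-V_j$. This vector involves only injections in $Q_j\setminus\{j\}$. By (8), for any other cell $k$,
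$$\|e_j\|_2\le C,\qquad\|e_j\|_2\le C\eta\sqrt{\rho_{jk}}.\tag{12}$$
Lemma 2 and the factor of two in the choice of $K$ therefore give, for large $R$ and small $\epsilon$,
$$\rho_{jk}/K\le\hat\phi_{j'k'}\le K\rho_{jk},\qquad|\hat h_{j'k'}-h_{jk}|\le C(\eta+\epsilon).\tag{13}$$

Suppose inductively that assembly has followed the ideal run so far. The active cells then form a subtree containing the root, and $w_j=|Q_j|+\sum_{i\in\mathcal C_j}n_i\le n_j$.

*Probes.* Fix an active $j\ne0$ with $\mathcal C_j\ne\emptyset$, and write $w=w_j$. We have $\sum_{i\in\mathcal C_j}n_i\ge w/2$. This is immediate for a single-bus cell, and for a pocket it follows from $n_i\ge R/(4K)>L$.

If $q$ is the selected member of $Q_j$, then $G_j=G+e+f$, where
$$G=\sum_{i\in\mathcal C_j}Z_iF_i,\qquad e=\sum_{i\in\mathcal C_j}e_i,\qquad f=|\mathcal C_j|(V_j-V_q).$$
Terms from different subtrees are uncorrelated. Hence $\|G\|_2\le C\sqrt w$, and $\|e\|_2\le C\eta\sqrt w$ by (12). The choice of $q$ and accuracy give $\|G_j\|_2\le2\|G+e\|_2\le C\sqrt w$. It follows that $\|f\|_2\le C\sqrt w$.

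Let $k\ne j$ be active with $\hat\phi_{j'k'}\le K^3w$. Then $\rho_{jk}\le K^4w$, so $\|A_{jk}\|\le C$ by (R2). The vector $f$ involves at most $L$ injections, all in $Q_j\setminus\{j\}$. By (3), each enters $V_j-V_k$ with coefficient $A_{jk}$. Thus
$$\|\mathrm{Cov}(V_j-V_k,f)\|\le C\sqrt w.$$
If $f\ne0$, then $Q_j$ is a pocket and $w\ge R/(4K)$, so this bound is at most $C\eta w$. The contributions of $e,e_j,e_k$ are also $O(\eta w)$, by Cauchy–Schwarz. Applying (3) to $G$ gives
$$\widehat{\mathrm{Cov}}(V_{j'}-V_{k'},G_j)=A_{jk}\Big(\sum_{i\in\mathcal C_j}\sum_{u\in\mathcal D_i}Z_i\Omega_u\Big)^{\!\top}+O((\eta+\epsilon)w).$$

The main term vanishes if $k\in\mathcal D_j$. Otherwise its norm is at least $w/(2\kappa^3)$ by Lemma 1. Set $\gamma=1/(4\kappa^3)$. For large $R$ and small $\epsilon$, the inequality in (A2) then holds exactly when $k\notin\mathcal D_j$.

*Readiness.* Suppose an active $j\ne0$ has no active child. If $\mathcal C_j=\emptyset$, Lemma 3 shows that $j$ is a leaf outside all pockets, so it is listed. If $\mathcal C_j\ne\emptyset$, then $w_j=n_j$, its parent verifies (A1), and (A2) holds. In either case $j$ is ready.

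Conversely, listed leaves have no children. If (A1) and (A2) hold, the witness $k$ in (A1) lies outside $\mathcal D_j$. Hence $n_j\le\rho_{jk}\le K^2w_j$. An active child $i$ would have $\hat\phi_{j'i'}\le Kn_i\le K^3w_j$ and would violate (A2). The ready cells are therefore exactly the leaves of the active tree.

*Attachment.* The lightest ready cell $j$ has $n_j\le n_k$ for every active $k$. By (4) and (13), its parent is the unique minimizer of $\hat h_{j'k'}$. This completes the induction.

With single-bus cells and the full list of leaves, the same argument applies with $e_j=e=f=0$. ∎

### E. Proof of Lemma 6

Let $t$ be the top of $Q$. For $i\in\mathcal C$, put $X_i=V_{i'}-V_t=Z_iF_i+e_i$. It involves only injections in $\mathcal D_i$, and $cn_iI\preceq\mathrm{Cov}(X_i)\preceq Cn_iI$.

*Regression.* Eliminate $W_t=I-\sum_{k\ne t}W_k$. The problem becomes the least-squares regression of $V_t-V_{p'}$ on $X=(V_k-V_t)_{k\in S\setminus\{t\}}$, with coefficients $-W_k$.

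Write the population regression of $F_i$ on $X_i$ as $F_i=M_iX_i+\nu_i$. Since $F_i=Z_i^{-1}(X_i-e_i)$, (12) gives $M_i=Z_i^{-1}+O(\eta)$ and $\|\nu_i\|_2\le C$. Let $\mathcal A$ be the set of children of $t$ inside $Q$. By (1),
$$V_t-V_{p'}=\sum_{i\in\mathcal C}Z_tM_iX_i+\sum_{a\in\mathcal A}Z_tZ_a^{-1}(V_a-V_t)+\nu,$$
where
$$\nu=Z_t\Big(s_t+\sum_{i\in\mathcal C}\nu_i\Big)-e_p.$$
The vector $e_p$ involves no injection in $\mathcal D_t$. Each $\nu_i$ involves only injections in $\mathcal D_i$ and is uncorrelated with $X_i$. Hence $\nu$ is uncorrelated with $X$, and $\|\nu\|_2^2\le Cr$. The displayed coefficients are therefore the population ones.

For large $R$, Lemma 1(2) gives
$$\mathrm{tr}\,W_t=d+\sum_{i\in\mathcal C}\mathrm{tr}(Z_tM_i)+\sum_{a\in\mathcal A}\mathrm{tr}(Z_tZ_a^{-1})\ge cr.$$
For $q\in Q\setminus\{t\}$, the matrix $W_q$ is either $-Z_tZ_q^{-1}$ or zero, so $\mathrm{tr}\,W_q\le0$.

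Next, $\mathrm{Cov}(X)\succeq cI$. Indeed, the $X_i$ and the block $(V_q-V_t)_{q\in Q\setminus\{t\}}$ are mutually uncorrelated. By (1) and $|Q|\le L$, the injections in $Q\setminus\{t\}$ are obtained from that block by a square matrix of norm at most $C$.

Apply (9) to $(X,\nu)$, which has dimension $O(r)$ and block diagonal covariance. With probability at least $1-2e^{-x}$,
$$\|\widehat{\mathrm{Cov}}(\nu,X)\mathrm{Cov}(X)^{-1/2}\|\le\epsilon\|\nu\|_2,\qquad\|\mathrm{Cov}(X)^{1/2}\widehat{\mathrm{Cov}}(X)^{-1}\|\le C.$$
The coefficient error $\widehat{\mathrm{Cov}}(\nu,X)\widehat{\mathrm{Cov}}(X)^{-1}$ thus has norm at most $C\epsilon\sqrt r$. It has at most $r+L$ blocks, so each block and their sum have norm at most $C\epsilon r$. For small $\epsilon$, the largest empirical trace is attained only at $t$.

*Averaging.* Put $U=\bar V-V_t=\Lambda^{-1}\sum_iX_i/n_i$. Then $\|U\|_2^2\le C/\Lambda$. For $q\in Q\setminus\{t\}$, the vector $Y=V_q-V_t$ is independent of $U$. Indexing samples by $v$, the rule can return $q$ only if
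$$2\sum_vY_v^\top U_v\ge\sum_v|Y_v|^2.$$
Given the $Y_v$, the sub-Gaussian tail bound shows that this has probability at most $\exp(-c\Lambda\sum_v|Y_v|^2)$. Under (7), $\sum_v|Y_v|^2\ge T_0/K$. A union bound over $q$ finishes the proof. ∎

### F. Proof of Theorem 1

All tuning constants are now fixed, with $c_0$ small enough that $C\epsilon^{-2}c_0\le1/2$ in Lemma 6(1).

By (5), (9) and a union bound, the first batch is accurate for all differences except with probability $\delta/4$. Condition on such a batch. The cells and both ideal runs are then fixed. Each step changes one set $\mathcal C_j$, so the two runs involve $O(N)$ probes. The second batch is accurate for these probes and all differences except with probability $\delta/4$.

Lemma 6(1), with $x=\log(8N/\delta)$, bounds the total failure probability of the regressions by $\delta/4$.

It remains to treat pockets with $r>r_0:=c_0T_0$. By (5) we may assume $r_0\ge4$. If the minimum in (5) is $\Delta$, there are no such pockets. Otherwise $T_0^3$ is at least a large constant times $N\log(1/\delta)$.

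For each such pocket, take a median of the sizes $n_i$, $i\in\mathcal C$. Order the pockets so that these medians satisfy $\mu_1\ge\mu_2\ge\cdots$. Fix $k$, and consider the rooted subtree of buses $j$ with $n_j\ge\mu_k$.

Its leaves have disjoint descendant sets, so there are at most $N/\mu_k$ of them. On the other hand, each of the first $k$ tops has at least $r_0/2$ children in this subtree. It therefore has at least $k(r_0/2-1)\ge kr_0/4$ leaves. Consequently
$$\mu_k\le\frac{4N}{kr_0},\qquad\Lambda_k\ge\frac{r_0}{2\mu_k}\ge\frac{kr_0^2}{8N}.$$
By Lemma 6(2), the averaging rules contribute a failure probability of at most
$$L\sum_{k\ge1}\exp(-ckT_0^3/N)\le\delta/4.$$

Outside these four events, Lemmas 3–6 show in turn that every step of Algorithm 1 is correct. If the leaves are given, only Step 6 is needed, and its accuracy requirement is met with $C\log(N/\delta)$ samples. The operation count is given next. ∎

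### G. Computational Complexity of Algorithm 1

The two empirical covariance matrices cost $O(N^2T)$, and every later statistic is computed from them. Each of the $N$ leaf tests examines $O(N^2)$ pairs of buses. Each of the at most $2N$ assembly steps costs $O(N^2)$, because $\sum_j|\mathcal C_j|\le N$. Finding a top costs $O(r^3)$, and the values of $r$ sum to at most $N$. The total is $O(N^2T+N^3)$.

### H. Proof of Theorem 2

We use zero reactances, resistances that are multiples of $I$, and centered isotropic Gaussian injections. The data are then $M=dT$ independent samples of a scalar model. At least one sample is necessary because $N\ge2$. It suffices to prove the two terms of the bound separately.

**The logarithmic term.** Take a path of $\lfloor N/2\rfloor$ buses from the substation and attach one leaf to each. Attach any remaining bus to the substation. Set all resistances and variances to one. A scalar sample satisfies $HV=s$, where $H$ is the reduced Laplacian.

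For each bus $t$ on the path, exchange its label with that of its leaf $l$. This gives $\lfloor N/2\rfloor$ distinct trees. Let $P$ be one such exchange, and let $\mathbf e_j$ denote the coordinate vectors. Since $V_l-V_t=s_l$,
$$HPV=s+as_l,\qquad a=H(\mathbf e_t-\mathbf e_l),\qquad a_l=-2,\quad|a|^2\le22.$$
The Kullback–Leibler divergence of the exchanged law from the original is
$$\tfrac12\mathbb E\big(|HPV|^2-|HV|^2\big)=\tfrac12(|a|^2+2a_l)\le9.$$
By Fano's inequality, the average error is at least $1-(9M+\log2)/\log\lfloor N/2\rfloor$. This gives $T\ge c\log N$ for large $N$. Bounded $N$ is covered by $T\ge1$.

**The degree and cube-root term.** Put $r=2M+1$ and $b=10^5r$. Define a tree $\mathcal T_0$ as follows.

- The substation has a child $t$.
- The children of $t$ are a leaf $l$ and $2r$ buses, indexed by $i=1,\dots,2r$.
- Each bus $i$ has $r$ children, and each such child $g$ is the first bus of a path of $b$ buses.
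- Any remaining buses form a separate path from the substation.

Let $\mathcal T_1$ be the tree with the labels $t,l$ exchanged. The construction needs degree $2r+2$ and $2+2r+2r^2b$ buses. It therefore fits whenever $1\le T\le c\min\{\Delta,N^{1/3}\}$.

*Random parameters.* Let $\psi(x)=\sqrt{10}\cos(5\pi x)$ for $|x|\le1/10$, and $\psi(x)=0$ otherwise. Draw $\alpha_1,\dots,\alpha_r$, and one $\beta_g$ for each $g$, independently with density $\psi^2$. Put
$$\lambda_{2k-1}=1+\alpha_k,\qquad\lambda_{2k}=1-\alpha_k.$$
At bus $i$, set both the conductance of its line and the standard deviation of its injection to $\lambda_i$. On the path starting at a child $g$ of $i$, set both quantities to $\lambda_i(1+\beta_g)$. Elsewhere set both to one. Assumptions 1 and 2 hold with $\kappa=2$ for every draw.

*The two voltage laws.* Stack the scalar samples into vectors in $\mathbb R^M$. Write each injection as its standard deviation times a standard Gaussian vector $\xi_k$. The voltage drops along the paths then do not depend on $\alpha$ or $\beta$. The drops on lines $g$ and $i$ are
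$$D_g=\sum_{k\in\mathcal D_g}\xi_k\sim\mathcal N(0,bI),\qquad D_i=\xi_i+\sum_{g:\,\mathrm{pa}(g)=i}(1+\beta_g)D_g.$$

Let $\zeta$ be the injection at the upper of the buses $t,l$. Write the injection at the lower one as $u$ under $\mathcal T_0$ and as $-u$ under $\mathcal T_1$, with $u$ standard Gaussian. In both models $V_l=V_t+u$, and
$$\begin{aligned}
\mathcal T_0:&\quad V_t=\zeta+u+\textstyle\sum_i\lambda_iD_i,&&V_i=V_t+D_i,\\
\mathcal T_1:&\quad V_t=\zeta-2u+\textstyle\sum_i\lambda_iD_i,&&V_i=V_t+D_i+u.
\end{aligned}$$

*Absorbing the exchange into the parameters.* Let $\theta$ and $\vartheta$ be the minimum-norm solutions of
$$\sum_{k=1}^r\theta_k(D_{2k-1}-D_{2k})=-(2r+3)u,\qquad\sum_{g:\,\mathrm{pa}(g)=i}\vartheta_gD_g=u\quad(1\le i\le2r).\tag{14}$$
They exist almost surely because $r>M$.

Replace $\alpha$ by $\alpha+\theta$, and then $\beta$ by $\beta+\vartheta$. Each $D_i$ becomes $D_i+u$. Since $\sum_i\lambda_i=2r$, the value of $V_t$ under $\mathcal T_0$ changes by $2ru-(2r+3)u=-3u$. Thus the formulas for $\mathcal T_0$ at the shifted parameters give exactly the voltages of $\mathcal T_1$ at the original parameters.

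*The shifts are small.* For an $M\times r$ standard Gaussian matrix $G$, the inverse Wishart mean is $\mathbb E(GG^\top)^{-1}=I/(r-M-1)$. If $G$ is independent of $u$, then
$$\mathbb E\,u^\top(GG^\top)^{-1}u=\frac M{r-M-1}=1.$$
Hence $\mathbb E|\vartheta|^2=2r/b$. Given $\beta$, the vectors $D_{2k-1}-D_{2k}$ are independent isotropic Gaussians of variance at least $rb$, and are independent of $u$. Therefore
$$\mathbb E|\theta|^2\le\frac{(2r+3)^2}{rb}\le\frac{9r}b.$$

Let $\Psi$ be a product of copies of $\psi$. By Cauchy–Schwarz, shifting the density $\Psi^2$ by a fixed vector $z$ changes it in total variation by at most
$$\|\Psi(\cdot-z)-\Psi\|_{L^2}\le\|z\cdot\nabla\Psi\|_{L^2}=5\pi|z|.$$
The shift $\theta$ does not depend on $\alpha$, and $\vartheta$ depends on neither $\alpha$ nor $\beta$. This bound therefore applies to each shift separately, after conditioning on all variables that it leaves fixed.

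Let $\mathbb P_0,\mathbb P_1$ be the laws of the data under the two trees, averaged over the parameters. Total variation obeys the triangle inequality and does not increase under measurable maps. Hence
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le5\pi\big(\mathbb E|\theta|+\mathbb E|\vartheta|\big)\le5\pi(3+\sqrt2)\sqrt{r/b}<\tfrac14.$$
Every estimator thus has average error at least $(1-\mathrm{TV})/2>3/8$ over the two mixtures. Its error exceeds $1/4$ on at least one admissible grid, which proves $T\ge c\min\{\Delta,N^{1/3}\}$. ∎
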